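# A short proof of the stability and instability guarantees for Newton and interior-point methods in (constrained) minmax optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chinchilla, Yang and Hespanha showed that a diagonal modification of the Hessian lets Newton and primal-dual interior-point methods distinguish the nondegenerate equilibria of a nonconvex-nonconcave minmax problem: local minmax points are asymptotically stable, and all others are unstable. We give a short proof of this theorem, including the explicit conditions on the modification. Instability follows from one rescaling of the Hessian. Stability follows from multiplying the eigenvalue equation by one test vector. Both arguments apply directly to the primal-dual matrix of a constrained problem. The proof needs only two continuous derivatives, and it accounts for non-real eigenvalues, which the original stability argument leaves untreated.

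## 1 Introduction

A minmax problem asks for a decision that performs best against an adversary's response. Such problems arise in robust control, pursuit-evasion and adversarial learning. Without convexity or concavity, the realistic goal is a local minmax point [2, 3]. Newton's method does not single out these points, since every nondegenerate zero of the gradient attracts it.

Chinchilla, Yang and Hespanha [1] add $\epsilon_xI$ to the minimizer's block of the Hessian and subtract $\epsilon_yI$ from the maximizer's block. Their main result is that the two weights can be chosen so that each step solves a well-posed quadratic minmax problem, local minmax points are locally asymptotically stable (LAS), and the other equilibria are unstable. This is Theorem 3 of [1] without constraints and Theorem 4 with constraints.

Their proof follows a Schur complement along a homotopy. For stability, they differentiate it and prove that it is monotone. For instability, they locate the last singular point of the maximizer's block and count inertias before that point. Constraints require null-space reductions for both players and a further eigendecomposition.

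**The contribution of this article** is to replace this analysis by two observations.

- A large $\epsilon_x$ decouples the players, so that the inertia of the whole matrix reveals the inertia of the maximizer's block. This gives both well-posedness and instability.
- An eigenvector can be written as $u+d$, where $u$ follows the maximizer's response and $d$ moves only the maximizer. Testing its equation against $u-d$ expresses the eigenvalue as $q/(p+q)$, with $p>0$ and $\operatorname{Re}q\ge0$. This gives stability.

Section 2 collects the standard tools. Section 3.1 treats the unconstrained theorem and Section 3.2 the constrained one. Examples 1 and 2 explain a gap in the original stability argument and two statements in [1] that need to be read with care.

**Notation.** We write $v'$ for the transpose and $v^*$ for the conjugate transpose. A subscript on a vector selects a block, and blocks may be empty. The matrix $\nabla_xG$ has one column for each component of $G$. For a real symmetric matrix $K$, the triple $\operatorname{inertia}(K)$ counts its positive, negative and zero eigenvalues. Inertia is locally constant at invertible matrices and is preserved by congruence. It also equals the inertia of any invertible principal block plus that of the block's Schur complement (Haynsworth's formula) [11].

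### 1.1 Literature Review

We know of no proof of the two theorems other than that of their authors. Among related recent works, Zhang and Tsiotras [6] use inertia correction for generalized Nash equilibria and obtain instability when the players are weakly coupled. Cipolla, Stein and Zemkoho [7] develop an interior-point method for quadratic minmax problems.

The closest spectral results concern gradient descent-ascent with two time scales. Jin, Netrapalli and Jordan [2] relate its stable points to local minmax points as the ratio of step sizes tends to infinity. Fiez and Ratliff [4] obtain a finite ratio using guard maps. Li, Farnia, Das and Jadbabaie [5] show that a ratio above a condition number suffices for stability, with separate estimates for real and non-real eigenvalues. Without constraints, and with positive weights, the linearized iteration of [1] is an implicit step of the same dynamics, with ratio $\epsilon_x/\epsilon_y$. These works use different thresholds from [1] and do not treat the primal-dual iteration.

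Several ingredients below are borrowed. Lemma 1, which turns a change of inertia into an unstable eigenvalue, comes from [1], as does the idea of forcing that change by increasing $\epsilon_x$. We include its proof. Our rescaling is a variant of the familiar penalty argument behind Finsler's lemma. Splitting along the maximizer's response is the usual change of coordinates in singular perturbation theory (see [4]). Reversing the sign of one block is a standard device for saddle point matrices [8]; here it is applied after that splitting.

## 2 Minimization

We need two tools from the analysis of Newton's method for minimization.

### 2.1 Modified Newton iterations

Let $L$ be twice continuously differentiable, and let $\bar z$ be an *equilibrium*, meaning that $\nabla L(\bar z)=0$. Let $J(\cdot)$ be a continuous matrix function with $J:=J(\bar z)=\nabla^2L(\bar z)$. For a constant symmetric matrix $E$ with $J+E$ invertible, consider

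$$z^+=z-(J(z)+E)^{-1}\nabla L(z).\tag{1}$$

Since $\nabla L(\bar z+v)=Jv+o(\|v\|)$, the Jacobian of (1) at $\bar z$ is $(J+E)^{-1}E$. Its eigenvalues are the $\rho\in\mathbb C$ for which

$$Ev=\rho\,(J+E)v\tag{2}$$

has a nonzero complex solution $v$. We use the classical linearization principle [10]: if a map is differentiable at a fixed point, that point is LAS when all eigenvalues of the Jacobian satisfy $|\rho|<1$, and unstable when one satisfies $|\rho|>1$.

**Lemma 1 (Inertia test for instability).** *Suppose that $J$ and $J+E$ are invertible and that*

$$\operatorname{inertia}(J+\mu E)\ne\operatorname{inertia}(J+E)\quad\text{for some }\mu\in[0,1).\tag{3}$$

*Then (2) has a real eigenvalue $\rho>1$, so $\bar z$ is unstable.*

*Proof.* The inertia changes on $[\mu,1]$, so $J+\mu_0E$ is singular for some $\mu_0$ in this interval. By assumption $\mu_0\ne0,1$. A null vector of this matrix solves (2) with $\rho=1/(1-\mu_0)$. ∎

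### 2.2 Constrained minimization

**Proposition 1 (Second order test for constrained minimization).** *Let $\varphi:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^l$ be twice continuously differentiable near $\xi$. Suppose that $(\xi,\nu)$ is a stationary point of $\varphi+\nu'c$ at which the Hessian $K$ with respect to $(\xi,\nu)$ is invertible. Then $\xi$ is a local minimum of $\varphi$ on $\{c=0\}$ if and only if $\operatorname{inertia}(K)=(n,l,0)$.*

*In that case the minimum is strict, and every complex $v$ with $(Kv)_\nu=0$ satisfies $v^*Kv\ge0$, with equality only if $v_\xi=0$.*

*Proof.* Invertibility of $K$ gives $\nabla c$ full column rank. Let $H$ be the restriction of the form $K_{\xi\xi}$ to $\ker\nabla c'$. Then $\operatorname{inertia}(K)=\operatorname{inertia}(H)+(l,l,0)$ [9, Theorem 16.3]. So $H$ is invertible, and the necessary condition $H\succeq0$ for a local minimum coincides with the sufficient condition $H\succ0$ for a strict one [9, Theorems 12.5 and 12.6]. Finally, $(Kv)_\nu=0$ means $\nabla c'v_\xi=0$, and then $v^*Kv=v_\xi^*K_{\xi\xi}v_\xi$. ∎

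## 3 Minmax optimization

Consider

$$\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y(x)}f(x,y),$$

where $f:\mathbb R^{n_x}\times\mathbb R^{n_y}\to\mathbb R$ is twice continuously differentiable. Following [1, 2, 3], a feasible point $(\bar x,\bar y)$ is a *local minmax* if two conditions hold. First, $\bar y$ is a local maximum of $f(\bar x,\cdot)$ on $\mathcal Y(\bar x)$. Second, there is a positive function $h$, with $h(\delta)\to0$ as $\delta\to0$, such that

$$f(\bar x,\bar y)\le\max\{f(x,y):y\in\mathcal Y(x),\ \|y-\bar y\|\le h(\delta)\}\tag{4}$$

for all small $\delta>0$ and all $x\in\mathcal X$ with $\|x-\bar x\|\le\delta$.

In [1], the weights are functions that are constant near the equilibrium. Since stability is a local property, we take them to be constants $\epsilon_x,\epsilon_y\ge0$. The modification is

$$E=\epsilon_xP-\epsilon_yQ,$$

where $P$ and $Q$ are the coordinate projections onto $x$ and $y$.

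### 3.1 Unconstrained minmax

Let $\mathcal X=\mathbb R^{n_x}$, $\mathcal Y(x)=\mathbb R^{n_y}$ and $z=(x,y)$. The modified Newton method is (1) with $L=f$ and $J(z)=\nabla^2f(z)$. At an equilibrium, write

$$J=\begin{bmatrix}A&B\\B'&C\end{bmatrix},\qquad \iota_x=(n_x,0,0),\qquad \iota_y=(0,n_y,0).$$

When $C$ is invertible, put $T=-C^{-1}B'$ and $R=A-BC^{-1}B'$. The matrix $T$ is the derivative of the maximizer's stationary response to $x$.

If $J$ and $C$ are invertible, the second order conditions of [2] say that the equilibrium is a local minmax if and only if $C\prec0$ and $R\succ0$. By Haynsworth's formula, this is equivalent to

$$\operatorname{inertia}(C)=\iota_y,\qquad\operatorname{inertia}(J)=\iota_x+\iota_y.\tag{5}$$

(This criterion is also the special case of Proposition 2 below with no constraints.) The Local Quadratic Approximation Condition of [1] asks the same of the modified matrices:

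$$\operatorname{inertia}(C-\epsilon_yI)=\iota_y,\qquad\operatorname{inertia}(J+E)=\iota_x+\iota_y.\tag{LQAC}$$

**Theorem 1 (Stability and instability, unconstrained case).** *Let $\bar z$ be an equilibrium at which $J$ and $C$ are invertible. Every large enough $\epsilon_y$ satisfies the first condition in (LQAC). Fix any $\epsilon_y\ge0$ that does. Then, for every large enough $\epsilon_x$, (LQAC) holds and:*

*i) if $\bar z$ is a local minmax, it is a LAS equilibrium of (1);*

*ii) if $\bar z$ is not a local minmax, then (3) holds and $\bar z$ is an unstable equilibrium of (1).*

*Moreover, let $\epsilon_x,\epsilon_y\ge0$ be any pair satisfying (LQAC). Then i) holds whenever*

$$\epsilon_x\|a\|^2\ge\epsilon_y\|Ta\|^2\quad\text{for all }a\in\mathbb R^{n_x},\tag{6}$$

*and ii) holds whenever $\operatorname{inertia}(J)\ne\iota_x+\iota_y$.*

Together with Lemma 1, this contains Theorem 3 of [1] and the constructive conditions listed after it. Condition (6) reads $\epsilon_x\ge\epsilon_y\lambda_{\max}(BC^{-2}B')$. In particular, it always holds when $\epsilon_y=0$.

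*Proof of Theorem 1.*

**Decoupling.** Divide the $x$ rows and columns of $J+tP$ by $\sqrt t$. This congruence gives a matrix that tends to the invertible matrix $\operatorname{diag}(I,C)$ as $t\to\infty$. Hence

$$\operatorname{inertia}(J+tP)=\iota_x+\operatorname{inertia}(C)\quad\text{for all large }t.\tag{7}$$

Clearly $C-\epsilon_yI\prec0$ for large $\epsilon_y$. Whenever $C-\epsilon_yI\prec0$, applying (7) to $J-\epsilon_yQ$ gives (LQAC) for all large $\epsilon_x$.

**Instability.** Suppose that (5) fails. If $\operatorname{inertia}(J)\ne\iota_x+\iota_y$, then (3) holds with $\mu=0$. Otherwise $\operatorname{inertia}(C)\ne\iota_y$, and by (7) we can fix $t>0$ such that $J+tP$ is invertible with inertia different from $\iota_x+\iota_y$. Take $\mu=t/\epsilon_x$. As $\epsilon_x\to\infty$, we have $\mu\to0$ and

$$J+\mu E=J+tP-\mu\epsilon_yQ\ \longrightarrow\ J+tP.$$

So (3) holds for all large $\epsilon_x$, and Lemma 1 applies.

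**Stability.** Suppose that (5) and (6) hold; the latter is true for all large $\epsilon_x$. Let $v\ne0$ solve (2), and put $u=(v_x,Tv_x)$ and $d=v-u$. Then $d_x=0$ and $Ju=(Rv_x,0)$, so $d^*Ju=0$. Define

$$p=(u-d)^*Jv,\qquad q=(u-d)^*Ev.$$

Since $R\succ0$, $C\prec0$ and $v\neq0$,

$$p=u^*Ju-d^*Jd=v_x^*Rv_x-d_y^*Cd_y>0.$$

The cross term $u^*Ed-d^*Eu$ in $q$ is purely imaginary, so (6) gives

$$\operatorname{Re}q=u^*Eu-d^*Ed=\epsilon_x\|v_x\|^2-\epsilon_y\|Tv_x\|^2+\epsilon_y\|d_y\|^2\ge0.\tag{8}$$

Multiplying (2) by $(u-d)^*$ yields $q=\rho(p+q)$. Therefore $|\rho|=|q|/|p+q|<1$. ∎

The stability proof in [1] infers stability from the invertibility of $J+\mu E$ for real $\mu\in[0,2]$. That inference controls only the real eigenvalues, as an example from the same paper shows.

**Example 1.** Take $f=-x^2/4+xy-y^2/2$ and $E=\operatorname{diag}(0.3,-3)$, as in the matrices of [1, Example 3]. The origin is a local minmax and (LQAC) holds. The polynomial

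$$\det(J+\mu E)=-0.9\mu^2+1.2\mu-0.5$$

has no real root, yet the eigenvalues in (2) are $1.5\pm1.5i$.

Now add a second minimizing variable $x_2$ and the term $x_2^2/2$. The origin remains an unstable local minmax at which (LQAC) holds, while $\lambda_{\min}(BC^{-2}B')=0$. Thus the $\lambda_{\min}$ printed in the stability condition of [1] must be read as $\lambda_{\max}$, as in (6).

### 3.2 Constrained minmax

Now let

$$\mathcal X=\{x:G_x(x)=0,\ F_x(x)\le0\},\qquad\mathcal Y(x)=\{y:G_y(x,y)=0,\ F_y(x,y)\le0\}.$$

The functions $G_x,F_x,G_y,F_y$ are twice continuously differentiable and have $l_x,m_x,l_y,m_y$ components, respectively. For a barrier parameter $b>0$ and slack variables $s_x,s_y>0$, put

$$f_b=f-b\sum_i\log s_x^{(i)}+b\sum_i\log s_y^{(i)}.$$

The barrier problem and its Lagrangian are

$$\min_{x,s_x:\ G_x=0,\ F_x+s_x=0}\quad\max_{y,s_y:\ G_y=0,\ F_y+s_y=0}f_b,\tag{9}$$

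$$L=f_b+\nu_x'G_x+\lambda_x'(F_x+s_x)+\nu_y'G_y-\lambda_y'(F_y+s_y).$$

Collect the maximizer's variables in $w=(y,s_y,\nu_y,\lambda_y)$, and let $z=(x,s_x,w,\nu_x,\lambda_x)$. Let $\Sigma_x$ and $\Sigma_y$ be the diagonal matrices with entries $\lambda_x^{(i)}/s_x^{(i)}$ and $\lambda_y^{(i)}/s_y^{(i)}$. The primal-dual matrix is

$$J(z)=\begin{bmatrix}A&0&B&G&F\\0&\Sigma_x&0&0&I\\B'&0&C&0&0\\G'&0&0&0&0\\F'&I&0&0&0\end{bmatrix},\qquad
C=\begin{bmatrix}\nabla_{yy}L&0&\nabla_yG_y&-\nabla_yF_y\\0&-\Sigma_y&0&-I\\\nabla_yG_y'&0&0&0\\-\nabla_yF_y'&-I&0&0\end{bmatrix},$$

where $A=\nabla_{xx}L$, $B=\nabla_{xw}L$, $G=\nabla_xG_x$ and $F=\nabla_xF_x$.

At an equilibrium, each slack times its multiplier equals $b$. Hence $\Sigma_x,\Sigma_y\succ0$ and $J=\nabla^2L$ there. In this section, $T$ denotes the $y$ rows of $-C^{-1}B'$, and

$$\iota_x=(n_x+m_x,\ l_x+m_x,\ 0),\qquad\iota_y=(l_y+m_y,\ n_y+m_y,\ 0).$$

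**Proposition 2 (Second order test for constrained minmax).** *An equilibrium at which $J$ and $C$ are invertible is a local minmax of (9) if and only if (5) holds. In that case, for complex vectors $u$ and $d$:*

*a) if $Ju$ vanishes in the blocks $w,\nu_x,\lambda_x$, then $u^*Ju\ge0$, with equality only if $u_x=0$;*

*b) if $d$ is supported on the block $w$ and $Jd$ vanishes in the blocks $\nu_y,\lambda_y$, then $d^*Jd\le0$, with equality only if $d_y=0$.*

These are the usual second order conditions (compare [3] and [1, Proposition 3]), with a) and b) in the roles of $R\succ0$ and $C\prec0$. They do not involve the modification $E$. Appendix A derives them by applying Proposition 1 to each player.

#### 3.2.1 Primal-dual interior-point method

The interior-point iteration of [1], with unit step, is (1) for the present $L$ and $J(\cdot)$. In the notation of that paper, $\nabla L=S^{-1}g(z,b)$, $J=J_{zz}f$ and $C=J_{yy}f$. Writing $Q_w$ for the $w$ block of $Q$, the well-posedness condition is

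$$\operatorname{inertia}(C-\epsilon_yQ_w)=\iota_y,\qquad\operatorname{inertia}(J+E)=\iota_x+\iota_y.\tag{ConsLQAC}$$

**Theorem 2 (Stability and instability, constrained case).** *Let $b>0$, and let $\bar z$ be an equilibrium at which $J$ and $C$ are invertible. All conclusions of Theorem 1 hold for problem (9), with (ConsLQAC) in place of (LQAC), and with (6) required only for those $a$ that satisfy $G'a=0$.*

This contains Theorem 4 of [1]. The restricted form of (6) is the stability condition given in its proof. No constraint qualification has to be assumed, because invertibility of $J$ and $C$ already gives $G$ and $\nabla_yG_y$ full column rank.

*Proof of Theorem 2.*

**Decoupling.** In $J+tP$, divide the $x$ rows and columns by $\sqrt t$, and multiply the $\nu_x$ rows and columns by $\sqrt t$. As $t\to\infty$, the result tends, after a reordering of coordinates, to

$$\begin{bmatrix}I&G\\G'&0\end{bmatrix}\oplus\begin{bmatrix}\Sigma_x&I\\I&0\end{bmatrix}\oplus C.$$

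The first two summands have Schur complements $-G'G\prec0$ and $-\Sigma_x^{-1}\prec0$. Their inertias are therefore $(n_x,l_x,0)$ and $(m_x,m_x,0)$, which add up to $\iota_x$. This proves (7), using only that $G$ has full column rank, $\Sigma_x\succ0$ and $C$ is invertible.

The matrix $-C$ has the same form as $J$ with the block $w$ empty. Applying (7) to it gives the first condition in (ConsLQAC) for all large $\epsilon_y$. Whenever that condition holds, applying (7) to $J-\epsilon_yQ$ gives the second for all large $\epsilon_x$.

**Instability.** The instability paragraph in the proof of Theorem 1 uses only (5), (7), the inertia of $J+E$ and Lemma 1. It applies word for word.

**Stability.** Suppose that (5) and the restricted form of (6) hold. Let $v\ne0$ solve (2) with $\rho\ne0$. Then $Ev\ne0$, and $Jv=(\rho^{-1}-1)Ev$ vanishes in all four multiplier blocks. In particular, $G'v_x=0$.

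Let $u$ be $v$ with its $w$ block replaced by $-C^{-1}B'v_x$, and let $d=v-u$. Then $(Ju)_w=0$ and $d$ is supported on $w$, so $d^*Ju=0$. Also, $Ju$ agrees with $Jv$ in the blocks $\nu_x,\lambda_x$, and $Jd$ agrees with $Jv$ in the block $w$. Thus both parts of Proposition 2 apply, and

$$p:=(u-d)^*Jv=u^*Ju-d^*Jd\ge0.$$

Equality would force $v_x=0$ and $v_y=Tv_x+d_y=0$, contradicting $Ev\ne0$. So $p>0$. The number $q:=(u-d)^*Ev$ again satisfies (8), and (2) gives $|\rho|=|q|/|p+q|<1$. ∎

The statement of Theorem 4 in [1] refers to the problem without the barrier, although it assumes $b>0$. Its proof classifies equilibria by (5), which by Proposition 2 is local minmax optimality for (9). The following example shows why the statement has to be read this way.

**Example 2.** Take $f=x-y^2/2$ with the single constraint $-x\le0$. The only equilibrium has $(x,y)=(b,0)$, which is not a local minmax of the problem without the barrier. It is a local minmax of (9), and $T=0$. It is therefore LAS for every nonnegative pair satisfying (ConsLQAC).

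## 4 Algorithmic consequences

Algorithm 1 of [1] increases $\epsilon_y$ and then $\epsilon_x$ until (ConsLQAC) holds. When only the inertia of $C$ is wrong, it keeps increasing $\epsilon_x$ until (3) holds for some $\mu\in(0,1)$. At an equilibrium covered by Theorem 2, each of these stopping conditions holds for all sufficiently large values of the weight being increased.

**Remark 1 (Damped steps).** A constant step length $\alpha\in(0,1]$ replaces each eigenvalue $\rho$ by $1-\alpha+\alpha\rho$. This map preserves both the open unit disk and the half-line $(1,\infty)$. Both theorems therefore hold for damped steps.

**Remark 2 (Minimization).** When there is no maximizer, (6) is automatic, and (5) can fail only through the inertia of $J$. Every weight satisfying the well-posedness condition then gives both guarantees. This recovers Theorems 1 and 2 of [1], the latter again for the barrier problem.

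## 5 Conclusion

With or without constraints, the guarantees of [1] follow from the inertia identity (7) and the formula $\rho=q/(p+q)$. The first shows that a large $\epsilon_x$ makes the step well posed and destabilizes equilibria that are not local minmax points. The second shows that such a choice keeps local minmax points stable. Like the original results, ours are local and assume that $J$ and $C$ are invertible.

## Appendix A: Second order conditions for constrained minmax optimization

*Proof of Proposition 2.* Write $\xi=(x,s_x)$, $\eta=(y,s_y)$ and $\pi=(\nu_y,\lambda_y)$, so that $w=(\eta,\pi)$. Put $c=(G_y,-F_y-s_y)$ and $\ell(\xi,w)=f_b+\pi'c$. Bars denote values at the equilibrium, where $\nabla_w\ell=0$ and $\nabla_{ww}\ell=C$.

**The maximizer.** Apply Proposition 1 to the Lagrangian $-\ell(\bar\xi,\cdot)$. It shows that $\bar\eta$ is a local maximum of the inner problem if and only if $\operatorname{inertia}(C)=\iota_y$. In that case the maximum is strict and b) holds. Both sides of the claimed equivalence include this condition, so we assume it from now on.

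**The value function.** By the implicit function theorem, $\nabla_w\ell=0$ has a locally unique $C^1$ solution $w(\xi)=(\eta(\xi),\pi(\xi))$. Put

$$\varphi(\xi)=f_b(\xi,\eta(\xi))=\ell(\xi,w(\xi)).$$

Then $\nabla\varphi(\xi)=\nabla_\xi\ell(\xi,w(\xi))$, so $\varphi$ is $C^2$. We claim that (4) holds for problem (9) if and only if $\bar\xi$ is a local minimum of $\varphi$ on the outer feasible set. If it is such a minimum, take $h(\delta)=\kappa\delta$, where $\kappa>0$ is a local Lipschitz constant of $\eta(\cdot)$.

For the converse, fix a small closed ball centered at $\bar\eta$ on which $\bar\eta$ is the only feasible maximizer of $f_b(\bar\xi,\cdot)$. For $\xi$ near $\bar\xi$, let $\hat\eta$ maximize $f_b(\xi,\cdot)$ over the feasible points of this ball, which include $\eta(\xi)$. As $\xi\to\bar\xi$, every limit point of $\hat\eta$ is feasible for $\bar\xi$ and has value at least $\varphi(\bar\xi)$. Hence $\hat\eta\to\bar\eta$, and $\hat\eta$ is eventually interior to the ball. Since $\nabla_\eta c$ has full column rank near the equilibrium, $\hat\eta$ has Lagrange multipliers, and they tend to $\bar\pi$. Local uniqueness then gives $\hat\eta=\eta(\xi)$. Choosing $\delta$ with $h(\delta)$ smaller than the radius of the ball, (4) yields $\varphi(\bar\xi)\le\varphi(\xi)$ for all nearby feasible $\xi$. This proves the claim.

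**The minimizer.** The Lagrangian for minimizing $\varphi$ under the outer constraints is $L(\xi,w(\xi),\nu_x,\lambda_x)$. By the chain rule, its Hessian is the Schur complement $K$ of $C$ in $J$. Haynsworth's formula gives

$$\operatorname{inertia}(J)=\operatorname{inertia}(K)+\iota_y,$$

so $K$ is invertible. By Proposition 1, $\bar\xi$ is a local minimum if and only if $\operatorname{inertia}(K)=\iota_x$. This proves the equivalence with (5).

Finally, let $u$ be as in a), and let $\hat u$ be $u$ with its $w$ block deleted. Since $(Ju)_w=0$, the vector $K\hat u$ is $Ju$ with its $w$ block deleted. Thus $K\hat u$ vanishes in the multiplier blocks and $u^*Ju=\hat u^*K\hat u$. The last assertion of Proposition 1 gives a). ∎
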